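# Shared-Seed Sampling for Approximated Determinantal Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Large determinantal point processes (DPPs) are often sampled through an approximate kernel, and the approximation is judged by variational distance. That distance saturates once a single item of the sample is likely to be wrong. We ask how many items change when the kernel changes and the random seed stays fixed. We show that one exact, polynomial-time sampler competes with every coupling of every pair of DPPs. If two DPPs can be coupled to disagree on an $\epsilon$ fraction of their items, its outputs on a common seed disagree on an $\tilde O(\epsilon^{1/3})$ fraction. The bound does not depend on the number of base items, the sample size, or the spectra, and it holds for $k$DPPs and all strongly Rayleigh distributions. For DPP kernels of bounded norm it improves to $\tilde O(\epsilon^{2/3})$, and we prove that the exponent $2/3$ is optimal among all samplers, efficient or not. We also derive explicit bounds for the Nyström approximation that remain informative when the variational distance is essentially one.

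## 1 Introduction

A determinantal point process (DPP) selects a diverse random subset of $\mathcal Y=\{1,\dots,N\}$ according to a similarity kernel $L$. When $N$ is large, Affandi et al. (2013) propose sampling from a Nyström approximation $\tilde L$ instead. They show that a small Frobenius or spectral error need not make the two distributions close, and they bound the change in the probability of each set.

Such bounds give no credit for a nearly correct sample. A video summary that shares 99 of its 100 frames with the exact summary counts as a complete failure. A user would rather know how much of the exact sample the approximation recovers. The same question arises whenever a kernel is retrained or more landmarks are added.

Closeness of the two distributions in transport distance does not answer this question. An optimal coupling is built from both distributions, whereas a sampler sees only the kernel it is given. All that two runs can share is their random seed. For general distributions over subsets this is a severe restriction: every sampler changes a constant fraction of its output on some pair that could have been coupled to differ in one item (Khot and Naor, 2006).

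Here we show that DPPs escape this obstruction, and we quantify the cost of sharing only a seed.

- If the best coupling of two DPPs or $k$DPPs disagrees on an $\epsilon$ fraction of the items, a fixed exact sampler disagrees on an $\tilde O(\epsilon^{1/3})$ fraction. If one of the two is a DPP with $\|L\|_2=O(1)$, the fraction is $\tilde O(\epsilon^{2/3})$ (Theorem 1).
- Every sampler disagrees on an $\Omega(\epsilon^{2/3})$ fraction for some such pair, even with all eigenvalues in $[1/3,3]$ (Theorem 3).
- For a Nyström approximation with any landmarks, the exact and approximate samples differ in at most $4\sqrt{k\delta}$ items on average. Here $k$ is the mean sample size and $e^\delta$ is the ratio of the normalizers (Theorem 2).

Thus the optimal exponent for bounded kernels is exactly $2/3$. For unrestricted kernels we only place it between $1/3$ and $2/3$.

## 2 Background

We first recall the facts about DPPs and the Nyström method that we use, and then discuss earlier work on couplings.

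### 2.1 Determinantal Point Processes

For positive semidefinite $L$, the DPP $\mathcal P_L$ gives a set $A$ probability $\det(L_A)/Z(L)$, where $Z(L)=\det(I+L)$. The $k$DPP $\mathcal P^k_L$ is defined in the same way on sets of size $k$, with $Z(L)=e_k(L)$, the $k$th elementary symmetric polynomial of the eigenvalues (Kulesza and Taskar, 2012).

The marginal kernel of $X\sim\mathcal P_L$ is $K=L(I+L)^{-1}$. It satisfies

$$\Pr(A\subseteq X)=\det(K_A),\qquad \Pr(X=A)=(-1)^{|\bar A|}\det(K-I_{\bar A}), \tag{1}$$

where $I_{\bar A}$ is the diagonal indicator matrix of the complement of $A$. The restriction $X\cap B$ is a DPP with marginal kernel $K_B$.

When $\det(L_A)>0$, write $L^A$ for the Schur complement of $L_A$ in $L$. Then $\det(L_{A\cup B})=\det(L_A)\det(L^A_B)$ for $B\subseteq\bar A$. Also $L^A\preceq L_{\bar A}$, and the map $L\mapsto L^A$ preserves the semidefinite order.

### 2.2 Strongly Rayleigh Distributions

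A distribution $\mu$ on $2^{\mathcal Y}$ is *strongly Rayleigh* (SR) if $\sum_A\mu(A)\prod_{i\in A}z_i\ne0$ whenever every $z_i$ has positive imaginary part. We use the following results of Borcea et al. (2009).

- **(F1)** DPPs are SR. The class is closed under conditioning on the presence of an item, reweighting by $c^{|A|}$ for $c>0$, and conditioning on the size. In particular, $k$DPPs are SR.
- **(F2)** SR distributions are negatively associated. Hence distinct items are nonpositively correlated, and $\mathbb E\, e^{\sum_{i\in X}c_i}\le\prod_i\mathbb E\, e^{c_i\mathbf 1[i\in X]}$ if all $c_i\ge0$ or all $c_i\le0$.
- **(F3)** If $X$ is SR, then $\Pr(i\in X\mid |X|=n)$ is nondecreasing in $n$ over the possible sizes.

### 2.3 Nyström Method

Given landmarks $H\subseteq\mathcal Y$, the Nyström approximation is $\tilde L=L_{*H}L_H^+L_{H*}$. It has rank at most $|H|$ and satisfies $0\preceq\tilde L\preceq L$. Define

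$$\delta=\log\frac{Z(L)}{Z(\tilde L)}\ge0 . \tag{2}$$

The set-wise bounds of Affandi et al. (2013) allow a relative error of at least $e^\delta-1$, so they require $\delta\ll1$.

Later work gives provable landmark selection (Musco and Musco, 2017), as well as fast exact or nearly exact DPP samplers (Dereziński et al., 2019; Anari et al., 2022). These samplers control the distribution of one run. They do not relate the outputs of two runs.

### 2.4 Couplings and Shared Randomness

DPPs with ordered marginal kernels can be coupled so that one sample contains the other (Lyons, 2014, Theorem 2.9). Lyons and Thom (2016) obtain invariant versions of this result, and Møller and O'Reilly (2021) couple a DPP with its Palm distribution. These are existence theorems for a specified pair.

Correlated sampling couples all distributions at once. The outputs for any two are equal except with probability at most twice their variational distance (Kleinberg and Tardos, 2002; Angel and Spinka, 2019). Applied directly to subsets, it takes exponential time and gives no guarantee when that distance is large. Versions for transport distance (Charikar, 2002; Li and Anantharam, 2019) lose a factor that grows with the underlying space. On $2^{\mathcal Y}$ a loss of $\Omega(N)$ is unavoidable, by an example built from cosets of a linear code (Khot and Naor, 2006).

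## 3 Shared-Seed Sampling for DPP/$k$DPP

Variational distance can be nearly maximal for a very good approximation.

**Example 1.** *Let $L=I$ and use $(1-\epsilon)N$ landmarks. The variational distance between $\mathcal P_L$ and $\mathcal P_{\tilde L}$ is $1-2^{-\epsilon N}$. Yet a sample of the first becomes a sample of the second after deleting $\epsilon N/2$ items on average.*

We therefore count items.

**Definition 1.** *The transport distance $\mathcal W(\mu,\nu)$ is the minimum of $\mathbb E|X\triangle Y|$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. We write $\kappa=\mathbb E|X|+\mathbb E|Y|$, so that $\mathcal W\le\kappa$.*

**Definition 2.** *A seeded sampler is a map $S(\mu,\omega)$, where the law of the seed $\omega$ does not depend on $\mu$, such that $S(\mu,\omega)\sim\mu$. Its disagreement is*

$$d_S(\mu,\nu)=\mathbb E_\omega\,|S(\mu,\omega)\triangle S(\nu,\omega)| .$$

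Both quantities obey the triangle inequality, and $d_S\ge\mathcal W$. The usual spectral sampler (Hough et al., 2006) admits no reverse inequality.

**Example 2.** *Let $L$ and $L'$ be block diagonal, with $j$th blocks $\left(\begin{smallmatrix}1+\tau_j&0\\0&1-\tau_j\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&\tau_j\\ \tau_j&1\end{smallmatrix}\right)$ for distinct small $\tau_j>0$. The coins that select eigenvectors determine the output for $L$. For $L'$, each block with exactly one selected eigenvector contributes a uniformly random item. As the $\tau_j$ tend to zero, $\mathcal W\to0$, but the disagreement is at least $N/4-o(1)$.*

Our sampler reveals the items gradually. Call $A$ *feasible* for $\mu$ if it is contained in a set of positive probability. For feasible $A$ and $t\ge0$, define the residual distribution and its marginals by

$$\mu_{t,A}(B)\propto\mu(A\cup B)\,e^{-t|B|}\quad(B\subseteq\bar A),\qquad r^\mu_i(t,A)=\Pr_{B\sim\mu_{t,A}}(i\in B).$$

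For a DPP, the residual is the DPP with kernel $e^{-t}L^A$. For a $k$DPP, it is the $(k-|A|)$DPP with that kernel.

**Algorithm 1** Clock-Sample($\mu,\omega$)

```
Seed: a unit-rate Poisson process ω of atoms (i,t,u)
      on {1,…,N} × [0,∞) × [0,1]
X ← ∅
for each atom (i,t,u), in increasing order of t, do
    if u < r_i(t,X) then X ← X ∪ {i}
Output: X
```

Write $d$ for the disagreement of Algorithm 1, and $X_t$ for its state at time $t$.

### 3.1 Preliminaries

**Lemma 1.** *Let $U\sim\mu$, and give the items independent $\mathrm{Exp}(1)$ labels. Let $U_t$ be the set of items of $U$ with label at most $t$. Then $(X_t)$ has the law of $(U_t)$, and given $U_t=A$, the set $U\setminus A$ has law $\mu_{t,A}$. In particular, Algorithm 1 is exact, and $\mathbb E|X\setminus X_t|=e^{-t}\mathbb E|X|$.*

*Proof.* Condition on the history of $(U_s)_{s\le t}$, with $U_t=A$. The likelihood of $U=A\cup B$ depends on $B$ only through the probability $e^{-t|B|}$ that all labels in $B$ exceed $t$. So $U\setminus A\sim\mu_{t,A}$. By memorylessness, $(U_t)$ is a Markov chain that adds item $i$ at rate $r_i^\mu(t,A)$. The chain $(X_t)$ has the same bounded rates and the same initial state. □

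Only finitely many atoms are needed. Generate the atoms of each item on demand, in increasing order of $ue^t$. For $x\ge1$, the mean number with $ue^t\le x$ is $1+\log x$. For a DPP we have $r_i\le e^{-t}L_{ii}$, so atoms with $ue^t>L_{ii}$ can be ignored. For a $k$DPP we stop at the $k$th acceptance, whose mean time is at most $1+\log k$.

Suppose the kernel is given by an $l\times N$ factor and the mean sample size is $k$. Diagonalizing $L^A$ after an acceptance costs $O(Nl^2)$, and each rate then costs $O(l)$. The expected cost in real arithmetic is therefore $O((k+1)Nl^2)$, up to logarithms of $N$ and $\max_iL_{ii}$. For a Nyström kernel, $l$ is the number of landmarks.

The next lemma limits the effect of one item on the rates.

**Lemma 2.** *Let $\mu$ be SR and let $A,A'$ be feasible. If $A\subseteq A'$, then $r^\mu(t,A')\le r^\mu(t,A)$ coordinatewise. In general,*

$$\|r^\mu(t,A)-r^\mu(t,A')\|_1\le\ell(t)\,|A\triangle A'| \tag{3}$$

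*with $\ell(t)=1$. If $\mu=\mathcal P_L$ and $\|L\|_2\le\Lambda$, we may take $\ell(t)=\Lambda/(\Lambda+e^t)$.*

*Proof.* By passing through $A\cap A'$, it suffices to treat $A'=A\cup\{j\}$. Let $B\sim\mu_{t,A}$, which is SR by (F1). Then $\mu_{t,A'}$ is the law of $B\setminus\{j\}$ given $j\in B$. By (F2), no marginal increases. The total decrease is

$$\mathbb E|B|-\mathbb E\big[|B|\;\big|\; j\in B\big]+1 .$$

This is at most 1, because (F3) implies that $|B|$ and $\mathbf 1[j\in B]$ are nonnegatively correlated.

For a DPP, let $R$ be the marginal kernel of $B$. By (1), the $i$th marginal decreases by $R_{ij}^2/R_{jj}$. These terms sum to $(R^2)_{jj}/R_{jj}\le\|R\|_2\le\Lambda/(\Lambda+e^t)$. □

Now run Algorithm 1 on SR distributions $\mu$ and $\nu$ with the same seed, obtaining $X_t$ and $Y_t$. Abbreviate $p(\cdot)=r^\mu(t,\cdot)$ and $q(\cdot)=r^\nu(t,\cdot)$, and define

$$\sigma(t)=\mathbb E\,\min_C\Big\{2|X_t\setminus C|+\|p(C)-q(C)\|_1\Big\}, \tag{4}$$

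where $C$ ranges over the subsets of $X_t$ that are feasible for $\nu$. The empty set is always allowed.

**Lemma 3.** *Let $\ell$ be as in Lemma 2 for $\nu$. For every $T\ge0$,*

$$d(\mu,\nu)\le\kappa e^{-T}+\int_0^T\sigma(t)\exp\Big(\int_t^T\ell(s)\,ds\Big)dt . \tag{5}$$

*Proof.* The set $X_t\triangle Y_t$ grows only when exactly one run accepts an atom. This happens at rate $\|p(X_t)-q(Y_t)\|_1$. For any $C$ allowed in (4), Lemma 2 bounds this rate by

$$|X_t\setminus C|+\|p(C)-q(C)\|_1+\ell(t)\big(|X_t\setminus C|+|X_t\triangle Y_t|\big).$$

Hence $m(t)=\mathbb E|X_t\triangle Y_t|$ satisfies $m(t)\le\int_0^t(\sigma+\ell m)$. Grönwall's inequality bounds $m(T)$ by the integral in (5). By Lemma 1, the two runs add $\kappa e^{-T}$ further items on average after time $T$. □

**Lemma 4.** *Let $B$ be SR with marginals $p_i$, and let $|c_i|\le1/2$ for all $i$. Then*

$$\mathbb E\exp\langle\mathbf 1_B-p,\,c\rangle\le\exp\Big(2\sum_ip_ic_i^2\Big).$$

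*Proof.* Separate the positive and negative $c_i$ by Cauchy–Schwarz, and apply (F2) to each factor. This gives the bound $\exp\big(\frac12\sum_ip_i(e^{2c_i}-1-2c_i)\big)$. Now use $e^x-1-x\le x^2$ for $|x|\le1$. □

### 3.2 Bounds relative to the best coupling

The main step is to show that the existence of a good coupling, however complicated, forces the two rate functions to be close.

**Lemma 5.** *Let $\mu,\nu$ be SR with $\mathcal W(\mu,\nu)\le\epsilon\kappa$, where $0<\epsilon\le1$. Put $\gamma=\log(e/\epsilon)$ and $\rho=\epsilon^{2/3}\gamma^{1/3}$. Then*

$$\int_0^{\log(1/\epsilon)}\sigma(t)\,dt\le121\,\kappa\rho . \tag{6}$$

*Proof.* Let $w=\epsilon\kappa$, and fix $t\le\log(1/\epsilon)$. Take an optimal coupling $(U,V)$ of $\mu$ and $\nu$, and label the items as in Lemma 1, using the same labels for both sets. Put

$$A=U_t,\qquad B=V_t,\qquad C=A\cap B,\qquad U'=U\setminus A,\qquad V'=V\setminus B .$$

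The sets $A\setminus C$, $B\setminus C$ and $U'\triangle V'$ partition $U\triangle V$, so

$$\mathbb E|A\setminus C|+\mathbb E|B\setminus C|+\mathbb E|U'\triangle V'|\le w . \tag{7}$$

Since $A$ has the law of $X_t$ and $C$ is feasible for both distributions,

$$\sigma(t)\le2w+\mathbb E\|p(C)-q(C)\|_1 . \tag{8}$$

*Step 1: a smoothed sign.* Fix $\eta>0$. For $D$ feasible for both distributions, let $g_i(D)$ be the number

$$\frac1\eta\cdot\frac{p_i(D)-q_i(D)}{p_i(D)+q_i(D)}$$

truncated to $[-1,1]$, with $0/0=0$. Then $|p_i-q_i|\le(p_i-q_i)g_i+\eta(p_i+q_i)$. By Lemmas 1 and 2 and (7),

$$\mathbb E\|p(C)+q(C)\|_1\le\kappa e^{-t}+w\le2\kappa e^{-t}.$$

Therefore

$$\mathbb E\|p(C)-q(C)\|_1\le\mathbb E\langle p(C)-q(C),\,g(C)\rangle+2\eta\kappa e^{-t}. \tag{9}$$

Decompose

$$p(C)-q(C)=[p(C)-p(A)]+[p(A)-\mathbf 1_{U'}]+[\mathbf 1_{U'}-\mathbf 1_{V'}]+[\mathbf 1_{V'}-q(B)]+[q(B)-q(C)].$$

By Lemma 2 and (7), the first, third and fifth terms together contribute at most $w$ to (9). The second term has mean zero given $A$, but it can be correlated with $g(C)$ through the coupling. We claim that

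$$\mathbb E\langle p(A)-\mathbf 1_{U'},\,g(C)\rangle\le w\big(12\sqrt{\gamma/\eta}+4\gamma\big). \tag{10}$$

*Step 2: the smoothed sign varies slowly.* Choose, by a fixed rule, a largest $\nu$-feasible subset $A^*$ of $A$. For a $\nu$-feasible $D\subseteq A$, put $a(D)=g(D)-g(A^*)$. By maximality,

$$|D\triangle A^*|\le|A\setminus D|+|A\setminus A^*|\le2|A\setminus D| .$$

For nonnegative $x,y,x',y'$ with $x+y>0$ and $x'+y'>0$,

$$\left|\frac{x-y}{x+y}-\frac{x'-y'}{x'+y'}\right|=\frac{2\,|(x-x')y'-x'(y-y')|}{(x+y)(x'+y')}\le\frac{2(|x-x'|+|y-y'|)}{x+y}.$$

Lemma 2 gives $p_i(A)\le\min\{p_i(D),p_i(A^*)\}$. It follows that

$$p_i(A)\,|a_i(D)|\le\frac2\eta\Big(|p_i(D)-p_i(A^*)|+|q_i(D)-q_i(A^*)|\Big).$$

Sum over $i$, apply (3) to both $p$ and $q$, and use $|a_i|\le2$. This yields

$$\sum_ip_i(A)\,a_i(D)^2\le\frac{16}{\eta}\,|A\setminus D| . \tag{11}$$

*Step 3: the coupling has few choices for $C$.* Let $G_D=\langle p(A)-\mathbf 1_{U'},\,a(D)\rangle$. Because $g(A^*)$ is a function of $A$, the left side of (10) equals $\mathbb E\,G_C$.

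Given $A$, the set $U'$ is SR with marginals $p(A)$. For $0<\lambda\le1/4$, Lemma 4 and (11) give

$$\mathbb E[e^{\lambda G_D}\mid A]\le\exp\big(32\lambda^2|A\setminus D|/\eta\big).$$

Also $\sum_{D\subseteq A}\epsilon^{|A\setminus D|}=(1+\epsilon)^{|A|}\le e^{\epsilon|A|}$. Summing over the $\nu$-feasible $D\subseteq A$, we get

$$\mathbb E\sum_D\exp\Big(\lambda G_D-\Big(\frac{32\lambda^2}{\eta}+\log\frac1\epsilon\Big)|A\setminus D|-\epsilon|A|\Big)\le1 .$$

Keep only the term $D=C$ and apply Jensen's inequality. Since $\mathbb E|A\setminus C|\le w$ and $\epsilon\,\mathbb E|A|\le w$,

$$\mathbb E\,G_C\le w\Big(\frac{32\lambda}{\eta}+\frac\gamma\lambda\Big).$$

The choice $\lambda=\min\{1/4,\sqrt{\eta\gamma/32}\}$ proves (10). Exchanging $\mu$ and $\nu$, which changes the sign of $g$, gives the same bound for the fourth term.

*Step 4: choosing $\eta$.* Combining (8), (9) and (10), and using $\gamma\ge1$,

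$$\sigma(t)\le11w\gamma+24w\sqrt{\gamma/\eta}+2\eta\kappa e^{-t}.$$

With $\eta=\rho e^{2t/3}$, this becomes $\sigma(t)\le\kappa(11\epsilon\gamma+26\rho e^{-t/3})$. The integral in (6) is thus at most $\kappa(11\epsilon\gamma^2+78\rho)$. Finally, $\epsilon\gamma^2/\rho=(\gamma^5e^{1-\gamma})^{1/3}\le3.9$. □

**Theorem 1.** *Let $\mu$ and $\nu$ be any SR distributions, such as DPPs or $k$DPPs. If $\mathcal W(\mu,\nu)\le\epsilon\kappa$ with $0<\epsilon\le1$, then Algorithm 1 satisfies*

$$d(\mu,\nu)\le22\,\kappa\,\epsilon^{1/3}\log^{1/6}(e/\epsilon). \tag{12}$$

*If in addition $\nu=\mathcal P_L$ with $\|L\|_2\le\Lambda$, then*

$$d(\mu,\nu)\le122\,(1+\Lambda)\,\kappa\,\epsilon^{2/3}\log^{1/3}(e/\epsilon). \tag{13}$$

*Proof.* Lemmas 3 and 5 give $d\le\kappa e^{-T}+121\kappa\rho e^T$ for $0\le T\le\log(1/\epsilon)$. If $11\sqrt\rho\le1$, take $e^{-T}=11\sqrt\rho$, which is at least $\epsilon$. This gives (12). Otherwise (12) follows from $d\le\kappa$.

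For (13), note that $\int_0^\infty\Lambda/(\Lambda+e^s)\,ds=\log(1+\Lambda)$. Taking $T=\log(1/\epsilon)$ in Lemma 3 gives $d\le\kappa\epsilon+121(1+\Lambda)\kappa\rho$, and $\epsilon\le\rho$. □

The theorem makes no assumption that the kernels are close. It applies whenever the distributions are close, whatever the reason.

It also has a computational consequence. The distance $\mathcal W$ is the value of an exponentially large linear program, while $d$ can be estimated by simulation. Since $\mathcal W\le d$, such an estimate determines $\mathcal W/\kappa$ up to a fixed power.

### 3.3 Bounds for Nyström-approximated DPPs and $k$DPPs

For ordered kernels we can bound $\sigma$ directly by the quantity $\delta$ in (2). The following lemma is proved in the appendix.

**Lemma 6.** *Let $0\preceq\tilde M\preceq M$ with $Z(\tilde M)>0$. Let $\tilde m$ and $m$ be the marginal vectors of the corresponding DPPs, or of the corresponding $j$DPPs. Then*

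$$\|m-\tilde m\|_1\le2\log\frac{Z(M)}{Z(\tilde M)} .$$

**Theorem 2.** *Let $0\preceq\tilde L\preceq L$ with $Z(\tilde L)>0$. Let $X$ and $Y$ be the outputs of Algorithm 1 on a common seed for the DPPs, or the $k$DPPs, with kernels $\tilde L$ and $L$. Put $k=\mathbb E|Y|$. Then*

$$\mathbb E|X\triangle Y|\le4\sqrt{k\delta}. \tag{14}$$

*If $0<\delta\le k$, then also $\Pr(X\ne Y)\le2\delta\log(ek/\delta)$.*

*Proof.* Every principal minor of $L$ is at least the corresponding minor of $\tilde L$. So $X_t$ is feasible for both distributions, and we may take $C=X_t$ in (4).

Let $Z_{t,A}(L)$ be the normalizer of the residual distribution, whose kernel is $e^{-t}L^A$. By Lemma 1,

$$\Pr(Y_t=A)=(1-e^{-t})^{|A|}\det(L_A)\,Z_{t,A}(L)/Z(L),$$

and likewise for $X_t$ and $\tilde L$. Since $\det(L_A)\ge\det(\tilde L_A)$,

$$\log\frac{Z_{t,A}(L)}{Z_{t,A}(\tilde L)}\le\delta+\log\frac{\Pr(Y_t=A)}{\Pr(X_t=A)} .$$

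At $A=X_t$, the last term has nonpositive mean by Jensen's inequality. Applying Lemma 6 to $e^{-t}\tilde L^A\preceq e^{-t}L^A$ gives

$$\sigma(t)\le\mathbb E\|p(X_t)-q(X_t)\|_1\le2\delta . \tag{15}$$

We have $\mathbb E|X|\le k$, by monotonicity of eigenvalues in the DPP case. Lemma 3 now gives $\mathbb E|X\triangle Y|\le2ke^{-T}+2\delta e^T$. If $0<\delta\le k$, take $e^T=\sqrt{k/\delta}$. If $\delta=0$, let $T\to\infty$. If $\delta>k$, then (14) is trivial.

The two runs coincide until the first atom accepted by only one of them. Hence (15) gives $\Pr(X\ne Y)\le2\delta T+2ke^{-T}$. Take $T=\log(k/\delta)$. □

The set-wise bounds need $\delta\ll1$, whereas (14) needs only $\delta\ll k$. Moreover, $\delta$ can be bounded from $\tilde L$ and the diagonal of $L$ alone:

$$\delta\le\operatorname{tr}(L-\tilde L)\quad\text{for DPPs},\qquad\delta\le k\,\frac{\operatorname{tr}(L-\tilde L)}{\sum_{i\ge k}\tilde\lambda_i}\quad\text{for $k$DPPs},$$

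where $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ are the eigenvalues of $\tilde L$. Both bounds follow from $\lambda_i\ge\tilde\lambda_i$ and the concavity of $\log Z$ in the eigenvalues. The second also uses $\partial e_k/\partial\lambda_i\le e_{k-1}$ and $k\,e_k(\tilde L)\ge e_{k-1}(\tilde L)\sum_{i\ge k}\tilde\lambda_i$. One can therefore certify how much of the exact sample is recovered on average without forming $L$.

## 4 Lower Bound

We now show that no sampler improves the exponent in (13).

The hard kernels have weak interactions along the edges of a sparse graph. If we change all the edges at one vertex, a coupling can absorb the change cheaply at that vertex. If we change as many scattered edges, each must be paid for separately. A seeded sampler turns out to be almost as sensitive to the first kind of change as to the second.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every sufficiently small $\epsilon$, the following holds for some $N=O(\epsilon^{-10/3})$. For every seeded sampler $S$ for DPPs on $N$ items, there are kernels $L,L'$ with eigenvalues in $[1/3,3]$ and $\kappa=N$ such that*

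$$\mathcal W(\mathcal P_L,\mathcal P_{L'})\le\epsilon\kappa\qquad\text{and}\qquad d_S(\mathcal P_L,\mathcal P_{L'})\ge c\,\epsilon^{2/3}\kappa .$$

*Proof.* Put $b=\lceil\epsilon^{-2/3}\rceil$ and $N=b^5$. Asymptotic notation refers to $b\to\infty$.

*Step 1: the kernels.* There is a graph on $\mathcal Y$ with maximum degree at most $b$ and at least $Nb/8$ edges, in which any $v\le b$ vertices span at most $3v$ edges. Indeed, include each edge independently with probability $b/(2N)$. The first two properties hold with probability $1-o(1)$ by Chernoff bounds. The third fails with probability at most

$$\sum_{v=1}^bN^v(v^2b/N)^{3v}\le\sum_{v\ge1}b^{-v}=o(1).$$

Fix such a graph. Assign independent uniform values $\theta_e\in\{-1,0,1\}$ to its edges, and let $M_\theta$ be the weighted adjacency matrix. Set

$$K_\theta=\frac12I+\frac{M_\theta}{16\sqrt b}.$$

Call $\theta$ *good* if $\|M_\theta\|_2\le4\sqrt b$. In that case $K_\theta$ has spectrum in $[1/4,3/4]$ and trace $N/2$. It is then the marginal kernel of a DPP whose $L$ has spectrum in $[1/3,3]$. For other $\theta$, use $L=I$. Write $\mathcal W(\theta,\theta')$ and $d_S(\theta,\theta')$ for the resulting distances.

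We use the following bound of Bandeira and van Handel (2016). Suppose a symmetric $N\times N$ matrix has independent, symmetrically distributed entries on and above the diagonal, all bounded by 1, and the variances in each row sum to at most $b$. Then its norm exceeds $3\sqrt b+s$ with probability at most $Ne^{-c_0s^2}$, for an absolute $c_0>0$. Thus $\theta$ is good except with probability $Ne^{-c_0b}$, which is smaller than every inverse power of $N$.

*Step 2: two kinds of noise.* For an edge set $F$, let $\theta^F$ be $\theta$ with the values on $F$ redrawn independently. Let $F_1$ contain each edge independently with probability $1/b$. Let $F_2$ consist of all edges touching a random vertex set $R$, which contains each vertex independently with probability $1/b$. We claim that

$$\mathbb E\,d_S(\theta,\theta^{F_1})\le5\,\mathbb E\,d_S(\theta,\theta^{F_2}). \tag{16}$$

Fix the seed and an item, and let $f(\theta)$ indicate that $S$ outputs the item. Let $f=\sum_Jf_J$ be its orthogonal decomposition, indexed by edge sets (Efron and Stein, 1981). Then

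$$\mathbb E\big(f(\theta)-f(\theta^F)\big)^2=2\sum_J\Pr(F\cap J\ne\emptyset)\,\mathbb Ef_J^2 .$$

If $J$ touches $v$ vertices, the choice of graph gives

$$\Pr(F_1\cap J\ne\emptyset)\le\min\{1,|J|/b\}\le3\min\{1,v/b\}.$$

On the other hand,

$$\Pr(F_2\cap J\ne\emptyset)=1-(1-1/b)^v\ge(1-1/e)\min\{1,v/b\}.$$

The ratio is less than 5. Summing over items and averaging over the seed proves (16).

*Step 3: scattered changes are expensive.* Consider the edges of $F_1$ that touch no other edge of $F_1$ and on which $\theta_e^2$ changes. They form a matching of expected size at least

$$\frac{Nb}{8}\cdot\frac1b\cdot\Big(1-\frac1b\Big)^{2b}\cdot\frac49\ge\frac N{288}.$$

Suppose both assignments are good. For each such edge $\{i,j\}$, the probability $\frac14-(K_\theta)_{ij}^2$ of selecting both endpoints changes by $1/(256b)$. Every coupling therefore disagrees on $i$ or $j$ with at least this probability. These edges are disjoint, so

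$$\mathbb E\,d_S(\theta,\theta^{F_1})\ge\frac{N}{288\cdot256\,b}-o(1). \tag{17}$$

*Step 4: changes at one vertex are cheap.* Let $\theta'$ be obtained by redrawing the edges at a vertex $z$. We claim that $\mathcal W(\theta,\theta')\le1$ when both assignments are good, and that

$$\mathbb E\big[\mathcal W(\theta,\theta')\,\mathbf 1[\theta,\theta'\text{ good}]\big]\le b^{-1/2}. \tag{18}$$

Condition on the edges not touching $z$. They determine the common principal submatrix $K_0$ on $\mathcal Y\setminus\{z\}$. We may assume $\|K_0-I/2\|_2\le1/4$, since otherwise neither assignment is good.

Couple the two samples to equal the same set $B$ off $z$, where $B$ is a DPP sample with marginal kernel $K_0$. By (1) and the Schur complement formula, the conditional probability of including $z$ is

$$\tfrac12-x^\top Qx,\qquad Q=(K_0-I_{\bar B})^{-1},$$

where $x$ is the off-diagonal part of column $z$ of the marginal kernel. Hence, with $x'$ the corresponding vector for $\theta'$,

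$$\mathcal W(\theta,\theta')\le\mathbb E_B\big|x^\top Qx-x'^\top Qx'\big|\le1$$

when both assignments are good.

The matrix $K_0-I_{\bar B}$ is within $1/4$ in norm of a diagonal matrix with entries $\pm1/2$, so $\|Q\|_2\le4$. We now drop the goodness indicator. The vectors $x$ and $x'$ are then independent, identically distributed, and independent of $Q$. Each has independent symmetric entries of size at most $1/(16\sqrt b)$, supported on the at most $b$ neighbors of $z$. With sums taken over those neighbors,

$$\operatorname{Var}(x^\top Qx\mid Q)=\sum_iQ_{ii}^2\operatorname{Var}(x_i^2)+2\sum_{i\ne j}Q_{ij}^2\,\mathbb Ex_i^2\,\mathbb Ex_j^2\le\frac{2\cdot16b}{(256b)^2}\le\frac1{2b}.$$

Cauchy–Schwarz gives (18).

*Step 5: conclusion.* Generate $\theta^{F_2}$ by redrawing the edges at the vertices of $R$, one vertex at a time. Each assignment along this path is uniformly distributed. Let $\mathcal G$ be the event that all of them are good, so that $N\Pr(\mathcal G^c)=o(1)$. Let $\Gamma$ be the sum of $\mathcal W$ over the steps of the path. By (18),

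$$\mathbb E[\Gamma\mathbf 1_{\mathcal G}]\le Nb^{-3/2}\le\epsilon N .$$

On $\mathcal G$, each step has length at most $1\le\epsilon N/2$. So the path splits into at most $1+2\Gamma/(\epsilon N)$ pieces, each of length at most $\epsilon N$.

Let $h$ be the largest value of $d_S$ over good pairs with $\mathcal W\le\epsilon N$. The triangle inequality gives $\mathbb E\,d_S(\theta,\theta^{F_2})\le3h+o(1)$. By (16) and (17), $h=\Omega(N/b)=\Omega(\epsilon^{2/3}N)$. □

### 4.1 Related methods

Several ingredients of the proofs come from earlier work.

Algorithm 1 is a Poisson embedding, and Lemma 3 adapts the Grönwall argument used for such embeddings by Brémaud and Massoulié (1996). For projection DPPs, the successive items follow the chain rule of Hough et al. (2006). The residual distributions form the negative-fields localization of Chen and Eldan (2022).

Step 3 of Lemma 5 is a selection-bias estimate in the manner of Russo and Zou (2016). The principle that noise turns closeness in transport distance into a stronger form of closeness appears in Polyanskiy and Wu (2016). Proving lower bounds through Fourier inequalities for cuts follows Khot and Naor (2006).

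To our knowledge, the comparison in Lemma 5, the hard family of kernels, and Theorems 1–3 are new.

## 5 Conclusion

One random seed can serve all DPPs and $k$DPPs at once. Whenever two of them admit a coupling that changes a small fraction of the items, Algorithm 1 changes a small fraction as well, although each run sees only its own kernel. In particular, a Nyström-approximated sample recovers most of the exact sample well beyond the range where variational bounds apply.

For kernels of bounded norm, the optimal rate is $\epsilon^{2/3}$, up to a factor of $\log^{1/3}(e/\epsilon)$. It remains open whether this exponent can be attained for kernels of arbitrary norm and for $k$DPPs.

## References

R. H. Affandi, A. Kulesza, E. B. Fox, and B. Taskar. Nyström Approximation for Large-Scale Determinantal Processes. *AISTATS*, 2013.

N. Anari, Y. P. Liu, and T.-D. Vuong. Optimal Sublinear Sampling of Spanning Trees and Determinantal Point Processes via Average-Case Entropic Independence. *FOCS*, 2022.

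O. Angel and Y. Spinka. Pairwise Optimal Coupling of Multiple Random Variables. *arXiv:1903.00632*, 2019.

A. S. Bandeira and R. van Handel. Sharp Nonasymptotic Bounds on the Norm of Random Matrices with Independent Entries. *Annals of Probability*, 44(4), 2016.

J. Borcea, P. Brändén, and T. M. Liggett. Negative Dependence and the Geometry of Polynomials. *Journal of the AMS*, 22(2), 2009.

P. Brémaud and L. Massoulié. Stability of Nonlinear Hawkes Processes. *Annals of Probability*, 24(3), 1996.

M. Charikar. Similarity Estimation Techniques from Rounding Algorithms. *STOC*, 2002.

Y. Chen and R. Eldan. Localization Schemes: A Framework for Proving Mixing Bounds for Markov Chains. *FOCS*, 2022.

M. Dereziński, D. Calandriello, and M. Valko. Exact Sampling of Determinantal Point Processes with Sublinear Time Preprocessing. *NeurIPS*, 2019.

B. Efron and C. Stein. The Jackknife Estimate of Variance. *Annals of Statistics*, 9(3), 1981.

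J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal Processes and Independence. *Probability Surveys*, 3, 2006.

S. Khot and A. Naor. Nonembeddability Theorems via Fourier Analysis. *Mathematische Annalen*, 334, 2006.

J. Kleinberg and É. Tardos. Approximation Algorithms for Classification Problems with Pairwise Relationships. *Journal of the ACM*, 49(5), 2002.

A. Kulesza and B. Taskar. Determinantal Point Processes for Machine Learning. *Foundations and Trends in Machine Learning*, 5, 2012.

C. T. Li and V. Anantharam. Pairwise Multi-marginal Optimal Transport and Embedding for Earth Mover's Distance. *arXiv:1908.01388*, 2019.

R. Lyons. Determinantal Probability: Basic Properties and Conjectures. *Proceedings of the ICM*, 2014.

R. Lyons and A. Thom. Invariant Coupling of Determinantal Measures on Sofic Groups. *Ergodic Theory and Dynamical Systems*, 36(2), 2016.

J. Møller and E. O'Reilly. Couplings for Determinantal Point Processes and Their Reduced Palm Distributions with a View to Quantifying Repulsiveness. *Journal of Applied Probability*, 58(2), 2021.

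C. Musco and C. Musco. Recursive Sampling for the Nyström Method. *NeurIPS*, 2017.

Y. Polyanskiy and Y. Wu. Wasserstein Continuity of Entropy and Outer Bounds for Interference Channels. *IEEE Transactions on Information Theory*, 62(7), 2016.

D. Russo and J. Zou. Controlling Bias in Adaptive Data Analysis Using Information Theory. *AISTATS*, 2016.

## A Appendix

### A.1 Proof of Lemma 6

*DPPs.* The difference of the marginal kernels is $(I+\tilde M)^{-1}-(I+M)^{-1}\succeq0$. Let $\lambda_i\ge\tilde\lambda_i$ be the ordered eigenvalues of $M$ and $\tilde M$. Then

$$\|m-\tilde m\|_1=\sum_i\Big(\frac1{1+\tilde\lambda_i}-\frac1{1+\lambda_i}\Big)\le\sum_i\log\frac{1+\lambda_i}{1+\tilde\lambda_i}=\log\frac{Z(M)}{Z(\tilde M)} .$$

*$j$DPPs.* The case $j=0$ is trivial. By telescoping, we may assume $M=\tilde M+vv^\top$. Let $D=\operatorname{diag}(z_1,\dots,z_N)$, and define

$$f(z)=\det(I+D\tilde M),\qquad h(z)=\det(I+DM)-f(z).$$

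Both polynomials have nonnegative coefficients. Write $f_n$ and $h_n$ for their homogeneous parts of degree $n$. Write $m[\cdot]$ for the marginal vector of the distribution proportional to the coefficients of a polynomial.

Since $f_j\ne0$, also $f_{j-1}\ne0$. If $h_j=0$ there is nothing to prove. Otherwise $\tilde m=m[f_j]$ and

$$m=(1-\pi)\,m[f_j]+\pi\,m[h_j],\qquad\pi=1-\frac{Z(\tilde M)}{Z(M)}\le\log\frac{Z(M)}{Z(\tilde M)} .$$

It therefore suffices to show that $\|m[h_j]-m[f_j]\|_1\le2$.

Introduce an extra variable $z_0$. The Schur complement formula gives

$$z_0f(z)+h(z)=-\det(D)\det\begin{pmatrix}D^{-1}+\tilde M&v\\v^\top&-z_0\end{pmatrix}.$$

When all variables have positive imaginary part, the block matrix has negative definite imaginary part and is nonsingular. So $z_0f+h$ defines an SR distribution on $\{0\}\cup\mathcal Y$. By (F1), so does its degree-$j$ part $z_0f_{j-1}+h_j$.

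Nonpositive correlation with item 0 gives $m[f_{j-1}]\le m[h_j]$ coordinatewise. By (F3), $m[f_{j-1}]\le m[f_j]$. Each of these two differences has total mass $j-(j-1)=1$. Hence $\|m[h_j]-m[f_j]\|_1\le2$. □
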